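# Soft Guessing Under Logarithmic Loss with an Unknown Distortion Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In soft guessing, a guesser submits probability distributions until one of them has logarithmic loss at most $D$. We ask what is lost when the guesser knows only that $D$ lies in an interval of length $\Delta$. For every finite source, moment order $\rho>0$ and error probability $\epsilon\in[0,1)$, we derive single-shot upper and lower bounds on the minimax guessing moment. They involve the smooth Rényi entropy and the Sibson mutual information of an additive channel with least favorable noise. We then consider non-uniform i.i.d. sources of length $n$, at levels where the guessing exponent stays positive. The best worst-case ratio to the moment of a guesser who knows $D$ is of order $(1+\min\{\Delta,\sqrt n\})^\rho$ without errors, and is bounded for any fixed $\epsilon>0$. We find the exact constants for non-lattice sources when $\Delta$ and the smallest level tend to infinity. With errors, the ratio then converges to a number that depends only on $\rho$, about $6.18$ for $\rho=1$. An application to variable-length lossy source coding is given.

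**Index Terms.** Guessing, log-loss, Sibson mutual information, smooth Rényi entropy, universality, variable-length lossy source coding.

## I. Introduction

Massey [1] asked how many questions of the form "is $X=x$?" are needed to identify a random variable $X$ on a finite set $\mathcal X$. Arıkan [2] showed that the smallest $\rho$-th moment of this number is $\exp(\rho H_\alpha(X))$ to within a factor $(1+\log|\mathcal X|)^\rho$. Here $H_\alpha$ is the Rényi entropy, and throughout the paper
$$\alpha:=\frac1{1+\rho}.$$

### A. Soft Guessing at a Known Distortion Level

In the soft guessing problem of Wu and Joudeh [3], each guess is a probability mass function (pmf) $\hat P$. It is accepted if the log-loss $\log(1/\hat P(X))$ is at most $D$. As Shkel and Verdú [4] observed, one pmf can be accepted for at most $\lfloor e^D\rfloor$ symbols.

Saito and Joudeh [5] combined this model with the option of giving up, due to Kuzuoka [6] and studied further by Sakai and Tan [7]. They determined the minimal moment $M_X^\star(\rho,D,\epsilon)$ at error probability $\epsilon$ and bounded it using the smooth Rényi entropy $H^\epsilon_\alpha(X)$. Their optimal strategy submits uniform distributions on lists of $\lfloor e^D\rfloor$ symbols.

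### B. Soft Guessing at an Unknown Distortion Level

That strategy depends heavily on $D$. A uniform distribution on $L$ symbols is always rejected if the true level is even slightly below $\log L$. Yet the level belongs to the party that answers the questions, and a verifier need not publish its acceptance threshold. We therefore ask:

*How well can one sequence of soft guesses perform simultaneously at all levels in an interval of length $\Delta$?*

Interleaving list strategies for a grid of levels multiplies the error-free moment by a factor of order $(1+\Delta)^\rho$. For an $n$-letter source whose per-letter level ranges over a fixed interval, this factor is of order $n^\rho$. We show that the optimal factor is of order $n^{\rho/2}$, and that it is bounded once errors are allowed. Both statements concern non-uniform i.i.d. sources and intervals on which the guessing exponent is positive.

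### C. Related Work

Sundaresan [8] studied guessing when the source is uncertain. Merhav, Roth and Arıkan [9] studied two-stage guessing, in which both distortion levels are known. The closest formulation is that of Mahmood and Wagner [10], where the distortion measure and level are revealed only to the encoder of a lossy code. They achieve an expected redundancy of $O(\log n)$ bits for finite reproduction alphabets. Their results do not cover guessing moments or log-loss reconstructions. The Rényi entropy is also known to describe guessers who draw independent guesses from a tilted distribution [11].

Our strategy uses shifted geometric grids, an idea from online search. Kao, Reif and Tate [12] used it to search many paths, and Kao, Ma, Sipser and Yin [13] proved their algorithm optimal. At $\rho=1$, the constant $\kappa_\rho$ below is half of the constant $3.088$ in [12]; it also occurs in contract scheduling [14]. The main additional task here is to divide the effort among symbols of very different probabilities over a limited range of levels.

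### D. Organization and Contributions

Section II introduces the information measures. Section III formulates the problem and proves the single-shot bounds (Theorem 1). Provided that no level is so large that guessing is essentially free, these determine the minimax moment up to a factor depending only on $\rho$ (Proposition 1). They also give exact i.i.d. asymptotics (Theorems 2 and 3). Section IV treats source coding with a decoder that does not know the level.

### E. Basic Notations

Logarithms are natural unless a base is shown. We take $\mathcal X=\{1,\dots,|\mathcal X|\}$ with $P_X(1)\ge P_X(2)\ge\dots>0$. The letter $C$ denotes positive constants that depend only on $\rho$ and may change from line to line. We write $u\asymp v$ for $v/C\le u\le Cv$. In statements about i.i.d. sources, constants may also depend on $P_X$ and $\epsilon$, and $u_n\sim v_n$ means $u_n/v_n\to1$. We set $0\cdot\infty=0$ and repeatedly use
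$$(u+v)^\rho\le(1+\delta)^\rho u^\rho+(1+1/\delta)^\rho v^\rho\qquad(u,v\ge0,\ \delta>0).\tag{1}$$

## II. Preliminaries

### A. Smooth Rényi Entropy and the Tilted Log-Rank

Fix $\epsilon\in[0,1)$, and let $i^*$ be the smallest integer with $\mathbb P[X\le i^*]\ge1-\epsilon$. Put $Q(x)=P_X(x)$ for $x<i^*$, $Q(i^*)=1-\epsilon-\mathbb P[X<i^*]$, and $Q(x)=0$ for $x>i^*$.

Let $q(y):=Q(\lceil y\rceil)$. All integrals in $y$ are over $(0,i^*]$, where $q$ is positive and non-increasing. By Koga's formula [15], the smooth Rényi entropy of Renner and Wolf [16] satisfies
$$e^{\rho H_\alpha^\epsilon(X)}=\Big(\sum_xQ(x)^\alpha\Big)^{1+\rho}=\Big(\int q(y)^\alpha dy\Big)^{1+\rho}.$$

Let $\xi$ have density proportional to $q^\alpha$. We call $W:=\log\xi$ the *tilted log-rank* and write $f_W$ for its density. Since $f_W(\log y)=yq(y)^\alpha/\int q^\alpha$, we have
$$m:=\int y^\rho q(y)\,dy=e^{\rho H^\epsilon_\alpha(X)}\int_{\mathbb R} f_W^{1+\rho}.\tag{2}$$

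### B. Sibson Information with Least Favorable Noise

For a real random variable $V$ and $\Delta>0$, define
$$\Theta_V(\Delta):=\sup_\mu\int_{\mathbb R}\big(\mathbb E[\mu(V-r)^\alpha]\big)^{1+\rho}dr,\tag{3}$$
where $\mu$ ranges over probability densities supported on an interval of length $\Delta$. Put $\Theta_V(\Delta)=0$ for $\Delta\le0$.

If $\mathsf D$ has density $\mu$ and is independent of $V$, the integral in (3) is $\exp(-\rho I_\alpha(V;V-\mathsf D))$, where $I_\alpha$ is Sibson's mutual information [17]. The function $\Theta_V$ is non-decreasing, and it is at most $1$ by Jensen's inequality. Moreover, $\Theta_{aV+b}(a\Delta)=\Theta_V(\Delta)$ for $a>0$.

For a standard normal variable $\mathsf N$, let
$$\gamma_\rho(w):=\Theta_{\mathsf N}(w),\qquad\gamma_\rho(\infty):=1.$$

**Lemma 1.**

(a) For $\Delta>0$, let $S_V(\Delta):=\sum_j\mathbb P[\lfloor V/\Delta\rfloor=j]^{1+\rho}$. Then
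$$2^{-\rho}S_V(\Delta)\le\Theta_V(\Delta)\le2^\rho S_V(\Delta).$$
Consequently, $\Theta_V(k\Delta)\le(4k)^\rho\,\Theta_V(\Delta)$ for every integer $k\ge1$.

(b) If $V_n\to\mathsf N$ in distribution and $w_n\to w\in(0,\infty)$, then $\Theta_{V_n}(w_n)\to\gamma_\rho(w)$. If $(V_n)$ is tight and $w_n\to\infty$, then $\Theta_{V_n}(w_n)\to1$.

*Proof.* See Appendix A. ∎

Our bounds are stated in terms of
$$\Phi(\Delta):=e^{\rho H^\epsilon_\alpha(X)}\,\Theta_W(\Delta).\tag{4}$$
For $\Delta>0$, this equals $\sup_\mu\Phi_\mu$, where
$$\Phi_\mu:=\int_{\mathbb R}\Big(\int\big[\mu(\log y-r)\,q(y)\big]^\alpha dy\Big)^{1+\rho}dr.$$

### C. Allocations

An *allocation* is a measurable function $a:(0,i^*]\times\mathbb R\to[0,\infty]$ such that
$$\int a(y,\log y-r)\,dy\le1\quad\text{for every }r\in\mathbb R.\tag{5}$$
Its cost at level $l$ is $F_a(l):=\int q(y)\,a(y,l)^{-\rho}dy$.

To interpret this, note that a guesser who knows the level $l$ reaches rank $y$ at about step $ye^{-l}$. All pairs $(y,l)$ with $\log y-l=r$ therefore compete for the guesses made around step $e^r$. Condition (5) shares those guesses among them.

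**Lemma 2.** For every density $\mu$,
$$\Phi_\mu=\min_a\int\mu(l)F_a(l)\,dl.\tag{6}$$
Furthermore, for $\Delta>0$,
$$\Phi(\Delta)\le\Delta^\rho m,\qquad\Phi(1)\ge(1-1/e)^{1+\rho}m.\tag{7}$$

*Proof.* Substitute $l=\log y-r$ in (6). For fixed $r$, write $h(y)=\mu(\log y-r)q(y)$ and $a(y)=a(y,\log y-r)$. Hölder's inequality gives
$$\int h^\alpha\le\Big(\int ha^{-\rho}\Big)^\alpha\Big(\int a\Big)^{1-\alpha}$$
whenever $\int ha^{-\rho}$ is finite. By (5), $\int ha^{-\rho}\ge(\int h^\alpha)^{1+\rho}$. Equality holds for $a=h^\alpha/\int h^\alpha$. Here $\int h^\alpha$ is finite for almost every $r$, and we take $a=0$ if it is zero or infinite. Integration over $r$ proves (6).

For the first bound in (7), use $a(y,l)=\mathbf 1\{0\le l\le\Delta\}/(\Delta y)$. For the second, take $\mu$ uniform on $[-1,0]$. When $e^r\le i^*$, the inner integral in $\Phi_\mu$ is at least $(1-1/e)e^rq(e^r)^\alpha$. ∎

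## III. Soft Guessing at an Unknown Distortion Level

We use the strategies of [5]. A strategy consists of pmfs $\hat P_1,\dots,\hat P_N$ on $\mathcal X$ and probabilities $\pi_1,\dots,\pi_N$. Before the $j$-th guess, the guesser gives up with probability $\pi_j$. Define
$$\lambda_j:=\prod_{k\le j}(1-\pi_k),\qquad g_D(x):=\min\{j:\hat P_j(x)\ge e^{-D}\}.$$
Let $G_D(x)$ equal $g_D(x)$ with probability $\lambda_{g_D(x)}$, and $0$ otherwise. As in [5]–[7], a run that ends in an error contributes zero to the moment.

Fix a *window* $\mathcal D=[D_0,D_1]\subset[0,\infty)$ of length $\Delta=D_1-D_0$. A strategy is *feasible* if $g_D$ is finite and $\mathbb P[G_D(X)=0]\le\epsilon$ for every $D\in\mathcal D$. Finiteness can always be arranged by appending point masses after the guesser has given up. Taking infima over feasible strategies, define
$$U:=\inf\,\sup_{D\in\mathcal D}e^{\rho D}\,\mathbb E[G_D(X)^\rho],\qquad R:=\inf\,\sup_{D\in\mathcal D}\frac{\mathbb E[G_D(X)^\rho]}{M_X^\star(\rho,D,\epsilon)}.$$
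We call $U$ the *minimax moment*. The ratio $R$ is the price of not knowing $D$.

These quantities are closely related. Put
$$\beta:=\min\{2,(1-e^{-D_0})^{-1}\}.$$
By [5, Proposition 1 and Appendix C], $M_X^\star(\rho,D,\epsilon)=\int q(y)\lceil y/L\rceil^\rho dy$ with $L=\lfloor e^D\rfloor$. For $D\in\mathcal D$ we have $y\le e^D\lceil y/L\rceil\le\beta y+e^{D_1}$. Hence (1) gives
$$m\le e^{\rho D}M_X^\star(\rho,D,\epsilon)\le(1+\delta)^\rho\beta^\rho m+(1+1/\delta)^\rho e^{\rho D_1}.\tag{8}$$
Thus $R$ is close to $U/m$ when $D_0$ is large and $e^{\rho D_1}$ is small compared with $m$.

### A. Bounds on Guessing Moments

Define
$$\kappa_\rho:=\min_{c>0}\frac{e^{\rho c}-1}{\rho\,c^{1+\rho}}.\tag{9}$$
For example, $\kappa_1\approx1.544$. Taking $c=1$ shows that $\kappa_\rho\le e^\rho$.

**Theorem 1.** Consider any finite source, $\rho>0$, $\epsilon\in[0,1)$ and window $\mathcal D$. For $\delta\in(0,1]$, put
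$$A:=\frac{3+\Delta}\delta,\qquad B:=\frac{2\log^2A}\delta.$$
Then
$$U\le(1+C\delta)\,\beta^\rho\kappa_\rho\,\Phi(\Delta+B)+C\delta^{-2\rho}e^{\rho D_1}\tag{10}$$
and
$$U\ge(1+C\delta)^{-1}\kappa_\rho\,\Phi(\Delta-B),\tag{11}$$
where $C$ depends only on $\rho$.

*Proof.* The strategy is constructed in Section III-B, and the bounds are proved in Section III-C. ∎

For large $\Delta$, the choice $\delta=\Delta^{-1/2}$ gives $B=o(\Delta)$. Up to the corrections displayed in the theorem, none of which involves the alphabet size, the two bounds say that
$$\frac1\rho\log U\approx H^\epsilon_\alpha(X)-\inf_\mu I_\alpha(W;W-\mathsf D)+\frac1\rho\log\kappa_\rho.$$

### B. Guessing Strategy

We first find an allocation that is good at every level and varies slowly with the level. Let $\eta:=\delta/\log A\le\delta$. Call an allocation *regular* if
$$a(y,l')\le e^{\eta|l-l'|}a(y,l)\quad\text{for all }y,l,l'.$$

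**Lemma 3.** There is a regular allocation $a$ with $F_a(l)\le(1+C\delta)\Phi(\Delta+B)$ for all $l\in\mathcal D$.

*Proof.* Let $\phi(v)=\frac\eta2e^{-\eta|v|}$, and let $\phi_0$ be this density conditioned on $[-B/2,B/2]$. The discarded mass is $1/A$, so $\phi\ge(1-1/A)\phi_0$. Choose a finite set $\mathcal F\subset\mathcal D$ within distance $1$ of every point of $\mathcal D$.

Let $\nu$ be a pmf on $\mathcal F$. The density $\mu=\nu*\phi_0$ is supported on an interval of length $\Delta+B$. Let $a^\circ$ attain (6) for this $\mu$, and put
$$a_\nu(y,l):=\int a^\circ(y,l+v)\phi(v)\,dv.$$
This is a regular allocation. By Jensen's inequality,
$$\sum_{l\in\mathcal F}\nu(l)F_{a_\nu}(l)\le(1-1/A)^{-\rho}\Phi(\Delta+B)=:T.\tag{12}$$
Regularity then implies that $F_{a_\nu}$ is finite everywhere.

Consider the vectors in $\mathbb R^{\mathcal F}$ that dominate $(F_a(l))_{l\in\mathcal F}$ for some regular $a$. They form a convex, upward closed set. If this set omitted the constant vector $(1+\delta)T$, a separating hyperplane would give a pmf $\nu$ contradicting (12). Hence some regular $a$ has $F_a\le(1+\delta)T$ on $\mathcal F$. Passing from $\mathcal F$ to $\mathcal D$ costs at most a factor $e^{\rho\eta}$. ∎

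Fix this allocation. Let $c$ attain the minimum in (9), and set $J:=\lceil1/\delta\rceil$ and $h:=c/J$. We use the grid of levels
$$l_i:=D_1-ih,\qquad i=0,1,\dots,\quad l_i>D_0-c.$$
For each integer $b\ge2$ with $bJ<i^*$, define
$$\mathcal X_b:=\{bJ+1,\dots,(b+1)J\}\cap[1,i^*],\qquad\mathcal I_b:=((b-1)J,\,bJ],$$
$$a_b(l):=\frac1J\int_{\mathcal I_b}a(y,l)\,dy.$$
Since $F_a$ is finite, $a_b(l)>0$.

For each pair $(b,i)$, create a *request* to place mass $\min\{e^{-l_i},e^{-D_0}\}$ on the symbol $bJ+1+(i\bmod J)$. Discard the request if this symbol exceeds $i^*$. Its *deadline* is
$$\tau_{b,i}:=e^{-l_i}\max\Big\{\frac1{c\,a_b(l_i)},\ bJA^{-1/\rho}\Big\}.\tag{13}$$

The strategy has three stages.

1. Submit the point masses on $1,\dots,\min\{2J,i^*\}$.
2. Take the requests in order of deadline. Add them to the current guess until the next one would raise its total mass above $1$, and then start a new guess. Put any unused mass on symbol $1$.
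3. Give up when all these guesses have been submitted.

**Lemma 4.** For every $t>0$, the requests with deadline at most $t$ have total mass at most $(1+C\delta)t$. A request with deadline $\tau$ is submitted by step $2J+1+(1+C\delta)\beta\tau$.

*Proof.* For a request with deadline at most $t$, put $z:=bJe^{-l_i}/t$. By (13), $z\le A^{1/\rho}$.

First consider requests with $z<1/A$. For fixed $i$ there are at most $te^{l_i}/(AJ)$ of them, each of mass at most $e^{-l_i}$. There are at most $J(\Delta/c+2)$ values of $i$. Their total mass is therefore at most $t(\Delta/c+2)/A\le C\delta t$.

For any other request and any $y\in\mathcal I_b$,
$$|\log y-\log t-l_i|\le|\log z|+\log2\le C\log A.$$
Let $s_b:=\int_{\mathcal I_b}a(y,\log y-\log t)\,dy$. By (13) and regularity,
$$e^{-l_i}\le ct\,a_b(l_i)\le e^{C\delta}ht\,s_b.$$
The numbers $e^{-l_i}$ form a geometric progression with ratio $e^h$. For fixed $b$, these requests thus have total mass at most
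$$\frac{e^{C\delta}ht\,s_b}{1-e^{-h}}\le(1+C\delta)t\,s_b.$$
Since $\sum_bs_b\le1$ by (5), the first assertion follows.

Now suppose that a request lies in the $k$-th guess of stage 2. Let $S$ be the total mass of the requests up to and including it. Each earlier guess of that stage holds requests of mass more than $1-e^{-D_0}$, so $(k-1)(1-e^{-D_0})\le S$. Also, the requests in each earlier guess, together with the first request of the following guess, have mass more than $1$. Summing gives $k-1\le2S$. Hence $k\le1+\beta S$, which proves the second assertion. ∎

### C. Proof of Theorem 1

#### 1) Proof of Upper Bound (Achievability)

Fix $D\in\mathcal D$. The interval $(D-c,D]$ contains exactly $J$ consecutive grid levels. Each symbol $x$ with $2J<x\le i^*$ therefore has exactly one request with level in this interval. That request has mass at least $e^{-D}$. Denote its deadline by $\tau_D(x)$, and put $\tau_D(x)=0$ for $x\le2J$.

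The strategy succeeds exactly when $X\le i^*$, so it is feasible. By Lemma 4,
$$g_D(x)\le2J+1+(1+C\delta)\beta\,\tau_D(x)\qquad(x\le i^*).\tag{14}$$

The $J$ differences $D-l_i$ are at most $h,2h,\dots,Jh$, respectively, and
$$\sum_{j=1}^Je^{\rho jh}\le\frac{e^{\rho h}}h\int_0^ce^{\rho v}dv=e^{\rho h}J\kappa_\rho c^\rho.$$
Regularity gives $a_b(l_i)\ge e^{-\eta c}a_b(D)$ at these levels. By (13) and Jensen's inequality,
$$
\begin{aligned}
e^{\rho D}\sum_{x\in\mathcal X_b}\tau_D(x)^\rho&\le(1+C\delta)\kappa_\rho J\,a_b(D)^{-\rho}+C\delta J(bJ)^\rho\\
&\le\int_{\mathcal I_b}\big[(1+C\delta)\kappa_\rho\,a(y,D)^{-\rho}+C\delta y^\rho\big]dy.
\end{aligned}
$$
For $x\in\mathcal X_b$ and $y\in\mathcal I_b$ we have $P_X(x)\le q(y)$, because $\lceil y\rceil<x\le i^*$. Summing over $b$ yields
$$
\begin{aligned}
e^{\rho D}\sum_{x\le i^*}P_X(x)\tau_D(x)^\rho&\le(1+C\delta)\kappa_\rho F_a(D)+C\delta m\\
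&\le(1+C\delta)\kappa_\rho\Phi(\Delta+B).
\end{aligned}
$$
The last step uses Lemma 3 and $m\le C\Phi(1)\le C\Phi(\Delta+B)$. Combining this with (14) and (1) proves (10).

#### 2) Proof of Lower Bound (Converse)

We may assume $\Delta>B$. We convert an arbitrary sequence of guesses into an allocation, and then account for giving up.

Fix $\hat P_1,\dots,\hat P_N$ with $g_{D_0}$ finite. For $l\in\mathcal D$, write $g_l(y):=g_l(\lceil y\rceil)$ and
$$K(l):=\int q(y)\big(e^lg_l(y)\big)^\rho dy,\qquad s(y,l):=\frac{e^lg_l(y)}y.$$
Call $(y,l)$ *early* if $s(y,l)<A^{-1-\rho}$, and *late* if $s(y,l)>A$.

*Step 1: Early pairs have little weight.* A guess is accepted for at most $e^l$ symbols. Hence $\{y:e^lg_l(y)\le v\}$ has Lebesgue measure at most $v$. For $u\le i^*$, it follows that
$$\int_0^u(e^lg_l(y))^\rho dy\ge\int_0^uy^\rho dy.$$
It also follows that the early points in $(0,u]$ have measure at most $uA^{-1-\rho}$, so
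$$\int_0^uy^\rho\mathbf 1\{\text{early}\}\,dy\le(1+\rho)A^{-1-\rho}\int_0^uy^\rho dy.$$
The function $q$ is a non-negative combination of indicators of intervals $(0,u]$. Therefore $K(l)\ge m$, and
$$\int q(y)(Ay)^\rho\mathbf 1\{(y,l)\text{ early}\}\,dy\le\frac{(1+\rho)m}A\le C\delta K(l).\tag{15}$$

*Step 2: Spreading each guess over the levels it serves.* For $t\in\{1,\dots,N\}$, let
$$L_{y,t}:=\{l\in\mathcal D:\ g_l(y)=t,\ \ A^{-1-\rho}\le s(y,l)\le A\}.$$
Since $g_l(y)$ is monotone in $l$, this is an interval. Its length $|L_{y,t}|$ is at most $\Gamma:=(2+\rho)\log A$, and $(1+\Gamma)/B\le C\delta$. Define
$$a_0(y,l):=\begin{cases}\dfrac{\hat P_t(\lceil y\rceil)}{t\,|L_{y,t}|},&l\in L_{y,t}\text{ and }|L_{y,t}|>0,\\[2mm]\dfrac e{Ay},&\text{all other }l\in\mathcal D,\\[1mm]0,&l\notin\mathcal D.\end{cases}$$

Suppose that $L_{y,t}$ has length $u>0$ and left endpoint $l'$. Then $\hat P_t(\lceil y\rceil)\ge e^{-l'}$, and (9) gives
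$$\int_{L_{y,t}}(e^lt)^\rho dl=(te^{l'})^\rho\,\frac{e^{\rho u}-1}\rho\ge\kappa_\rho u\,(ute^{l'})^\rho\ge\kappa_\rho\int_{L_{y,t}}a_0(y,l)^{-\rho}dl.\tag{16}$$
At early and late pairs, $\kappa_\rho\le e^\rho$ gives
$$\kappa_\rho\,a_0(y,l)^{-\rho}\le(Ay)^\rho.\tag{17}$$
At late pairs, the right side is at most $(e^lg_l(y))^\rho$.

*Step 3: Averaging over levels.* Put $\bar a(y,l):=B^{-1}\int_l^{l+B}a_0(y,v)\,dv$. For each $r$,
$$\int\bar a(y,\log y-r)\,dy=\frac1B\iint a_0(y,v)\,\mathbf 1\{r-B\le\log y-v\le r\}\,dv\,dy.$$
The second case in the definition of $a_0$ contributes at most $e\Delta/A\le e\delta$ to the right side.

In the first case, $\log t=\log y-v+\log s(y,v)$. Thus $\log t$ lies in a fixed interval of length $B+\Gamma$. Each such $t$ contributes at most $\sum_x\hat P_t(x)/t=1/t$ to the double integral. The sum of $1/t$ over these integers is at most $1+B+\Gamma$. Consequently, $a:=\bar a/(1+C\delta)$ is an allocation.

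For $l\in[D_0,D_1-B]$, let $\mathcal D_l:=\mathcal D\cap[l-\Gamma,\,l+B+\Gamma]$. Every interval $L_{y,t}$ that meets $[l,l+B]$ is contained in $\mathcal D_l$. Jensen's inequality and (15)–(17) give
$$\kappa_\rho F_a(l)\le\frac{1+C\delta}B\int q(y)\int_l^{l+B}\kappa_\rho\,a_0(y,v)^{-\rho}dv\,dy\le\frac{1+C\delta}B\int_{\mathcal D_l}K(v)\,dv.$$
By (6), every density $\mu$ on $[D_0,D_1-B]$ and every sequence of guesses therefore satisfy
$$\kappa_\rho\Phi_\mu\le\frac{1+C\delta}B\int\mu(l)\int_{\mathcal D_l}K(v)\,dv\,dl.\tag{18}$$

*Step 4: Giving up.* Consider a feasible strategy. The vector with entries $P_X(x)\lambda_{g_{D_0}(x)}$ has total mass at least $1-\epsilon$. Scale it down to a vector $Q'$ of mass exactly $1-\epsilon$. Since $g_l\le g_{D_0}$ and $\lambda_j$ is non-increasing,
$$\mathbb E[G_l(X)^\rho]\ge\sum_xQ'(x)g_l(x)^\rho\qquad(l\in\mathcal D).$$

Any $k$ entries of $Q'$ sum to at most $\min\{\mathbb P[X\le k],1-\epsilon\}=\sum_{x\le k}Q(x)$. Thus $Q$ majorizes $Q'$, which means that $Q'$ is a convex combination of permutations of $Q$ [18, Ch. 2]. Write $Q'=\sum_\omega p_\omega\,Q\circ\omega^{-1}$. Let $K_\omega$ be the function $K$ of the sequence $(\hat P_j\circ\omega)_j$. Then
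$$\sum_\omega p_\omega K_\omega(l)\le e^{\rho l}\,\mathbb E[G_l(X)^\rho]\qquad(l\in\mathcal D).$$
Average (18) over $\omega$ and use $|\mathcal D_l|\le B+2\Gamma\le(1+C\delta)B$. This gives
$$\kappa_\rho\Phi_\mu\le(1+C\delta)\sup_{l\in\mathcal D}e^{\rho l}\,\mathbb E[G_l(X)^\rho].$$
Optimizing over $\mu$ and the strategy proves (11). ∎

**Remark 1.** The right side of (18) is linear in $K$. For $\epsilon=0$, the converse therefore also holds when the sequence of guesses is drawn at random, independently of $X$.

### D. Explicit Bounds

If constant factors are ignored, the optimization over $\mu$ can be removed. We assume $e^{\rho D_1}\le m$. By (8), applied to a single level, this excludes only levels at which $M_X^\star(\rho,D,\epsilon)\le C$.

**Proposition 1.** Suppose that $e^{\rho D_1}\le m$, and let $Y(x):=\lfloor(\log x)/(1+\Delta)\rfloor$. With constants depending only on $\rho$,
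$$U\asymp\Phi(1+\Delta)\asymp\sum_j\Big(\sum_{x:\,Y(x)=j}Q(x)^\alpha\Big)^{1+\rho},\qquad R\asymp\frac{\Theta_W(1+\Delta)}{\Theta_W(1)}.\tag{19}$$

*Proof.* See Appendix B. ∎

For $\epsilon=0$, the sum in (19) is $\exp(\rho H_\alpha(X|Y(X)))$, where $H_\alpha(\cdot|\cdot)$ is Arimoto's conditional entropy [19]. The relevant entropy is thus that of $X$ given its log-rank, quantized to the precision with which the level is known.

Counting the values of $Y$ and using Hölder's inequality gives, under the same assumption,
$$\frac1C\Big(1+\frac{\log|\mathcal X|}{1+\Delta}\Big)^{-\rho}e^{\rho H^\epsilon_\alpha(X)}\le U\le C\,e^{\rho H^\epsilon_\alpha(X)}.$$
At $\Delta=0$, these are the explicit bounds of [5] up to constants. The logarithmic gap in those bounds closes when $\Delta$ is a fixed fraction of $\log|\mathcal X|$.

### E. Asymptotic Analysis

Let $X^n$ consist of independent copies of $X$, where $P_X$ is not uniform. We keep the log-loss unnormalized, so a per-letter level $d$ corresponds to $D=nd$. Let $U_n$ and $R_n$ refer to $X^n$ and a window $[D_{0,n},D_{1,n}]$ of length $\Delta_n$.

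Let $\tilde P\propto P_X^\alpha$, and let $\tilde V>0$ be the variance of $\log\tilde P(\tilde X)$ when $\tilde X$ has pmf $\tilde P$. The source is *non-lattice* if the numbers $\log P_X(x)$ do not all lie in one arithmetic progression.

**Theorem 2.** Let $\epsilon=0$ and $\limsup D_{1,n}/n<H_\alpha(X)$.

(a) For all large $n$,
$$R_n\asymp\big(1+\min\{\Delta_n,\sqrt n\}\big)^\rho.$$

(b) If $D_{0,n}\to\infty$ and $\Delta_n/\sqrt{n\tilde V}\to w\in(0,\infty]$, then
$$U_n\sim\kappa_\rho\,\gamma_\rho(w)\,e^{n\rho H_\alpha(X)}.$$
If the source is also non-lattice, then
$$R_n\sim\kappa_\rho\,\gamma_\rho(w)\sqrt{1+\rho}\;(2\pi n\tilde V)^{\rho/2}.$$

(c) If the source is non-lattice, $D_{0,n}\to\infty$, $\Delta_n\to\infty$ and $\Delta_n=o(\sqrt n)$, then $R_n\sim\kappa_\rho\Delta_n^\rho$.

**Theorem 3.** Fix $\epsilon\in(0,1)$, and let $\limsup D_{1,n}/n<H(X)$, where $H$ is the Shannon entropy. Then $R_n=O(1)$. If $D_{0,n}\to\infty$ and $\Delta_n\to\infty$, then
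$$U_n\sim\kappa_\rho\,e^{\rho H^\epsilon_\alpha(X^n)}.$$
If in addition the source is non-lattice, then
$$R_n\to\kappa_\rho\,\frac{(1+\rho)^{1+\rho}}{\rho^\rho}.\tag{20}$$

*Proof of Theorems 2 and 3.* See Appendix C. ∎

The limit in (20) depends on neither the source nor $\epsilon$. At $\rho=1$ it equals $4\kappa_1\approx6.18$.

The difference between the two theorems comes from the tilted log-rank. Without errors, $W$ fluctuates on the scale $\sqrt n$, and levels within that distance compete for the same guesses. Smoothing confines $W$ to a bounded neighborhood of $\log i^*$ with high probability, so only nearby levels compete.

## IV. Connection with Variable-Length Lossy Source Coding

Consider the error-free coding problem of [3], [5], without a prefix constraint. Following [10], suppose that the level is revealed only to the encoder. A single decoder $\psi$, mapping binary strings to pmfs, must then serve every $D\in\mathcal D$.

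Let $\Lambda(\psi,D)$ be the minimum of
$$\frac1\rho\log_2\mathbb E\big[2^{\rho\,\ell(f(X))}\big]$$
over encoders $f$ that achieve log-loss at most $D$ for every symbol. Here $\ell$ denotes length, and the minimum is $\infty$ if no such encoder exists. The minimax redundancy is
$$\mathrm{Red}:=\inf_\psi\sup_{D\in\mathcal D}\Big[\Lambda(\psi,D)-\inf_{\psi'}\Lambda(\psi',D)\Big].$$

**Corollary 1.** With $R$ evaluated at $\epsilon=0$, we have $|\mathrm{Red}-\rho^{-1}\log_2R|\le1$. For a non-uniform i.i.d. source with $\limsup D_{1,n}/n<H_\alpha(X)$,
$$\mathrm{Red}_n=\log_2\big(1+\min\{\Delta_n,\sqrt n\}\big)+O(1).$$

*Proof.* List the binary strings by length, starting with the empty string. The $j$-th string has length $\lfloor\log_2j\rfloor$. A decoder is then a sequence of soft guesses, and its best encoder sends string number $g_D(x)$. Hence $\rho^{-1}\log_2\mathbb E[g_D(X)^\rho]-\Lambda(\psi,D)$ lies in $[0,1]$. Applying this to both terms in the redundancy proves the first claim. The second follows from Theorem 2(a). ∎

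For a fixed per-letter window of positive length, a header describing $D$ to constant precision takes $\log_2n+O(1)$ bits. Under the assumptions of Corollary 1, the optimal redundancy is $\frac12\log_2n+O(1)$ bits.

## V. Concluding Remarks

The cost of an unknown distortion level is governed by the length of the window relative to the spread of the tilted log-rank. Theorem 1 makes this precise for every finite source. For non-uniform i.i.d. sources, it yields a transition at $\Delta$ of order $\sqrt n$ without errors, and a bounded price with errors.

Our exact constants require both $D_0$ and $\Delta$ to grow. When either stays bounded, Proposition 1 determines only the order of the price, and the exact constant remains open. Side information is another natural extension.

## Appendix A: Proof of Lemma 1

(a) Take $\mu$ supported on $[0,\Delta]$. Let $p_j=\mathbb P[\lfloor V/\Delta\rfloor=j]$ and
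$$u_j(r):=\mathbb E\big[\mu(V-r)^\alpha\,\mathbf 1\{\lfloor V/\Delta\rfloor=j\}\big].$$
The function $u_j$ vanishes outside $[(j-1)\Delta,(j+1)\Delta)$, so at most two of these functions are non-zero at any $r$. Jensen's inequality gives $\int u_j^{1+\rho}\le p_j^{1+\rho}$. Thus $\int(\sum_ju_j)^{1+\rho}\le2^\rho S_V(\Delta)$.

For uniform $\mu$ we have $\int u_j=p_j\Delta^{1-\alpha}$. Hölder's inequality on an interval of length $2\Delta$ gives $\int u_j^{1+\rho}\ge2^{-\rho}p_j^{1+\rho}$. Summing proves the lower bound. The last assertion follows from $S_V(k\Delta)\le k^\rho S_V(\Delta)$.

(b) We first show that, for jointly distributed $V,V'$ and $b>0$,
$$\Theta_V(\Delta)^\alpha\le\Theta_{V'}(\Delta+b)^\alpha+\mathbb E\big[(2\min\{1,|V-V'|/b\})^\alpha\big].\tag{21}$$
Let $\mu'$ be the convolution of $\mu$ with the uniform density on $[0,b]$. The integral in (3) is translation invariant in $\mu$, and it is concave in $\mu$ by the reverse Minkowski inequality. Replacing $\mu$ by $\mu'$ therefore does not decrease it.

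Since $|u^\alpha-v^\alpha|^{1+\rho}\le|u-v|$ for $u,v\ge0$,
$$\|\mu'(v-\cdot)^\alpha-\mu'(v'-\cdot)^\alpha\|_{1+\rho}\le\|\mu'(v-\cdot)-\mu'(v'-\cdot)\|_1^\alpha\le\big(2\min\{1,|v-v'|/b\}\big)^\alpha.$$
Minkowski's inequality now gives (21).

For variables with densities, Young's convolution inequality gives
$$|\Theta_V(1)^\alpha-\Theta_{V'}(1)^\alpha|\le\|f_V-f_{V'}\|_1.$$
Hence $\gamma_\rho(w)=\Theta_{\mathsf N/w}(1)$ is continuous on $(0,\infty)$.

For the first assertion, couple the variables so that $V_n\to\mathsf N$ almost surely. For fixed $0<b<w$, applying (21) in both directions gives
$$\gamma_\rho(w_n-b)^\alpha-o(1)\le\Theta_{V_n}(w_n)^\alpha\le\gamma_\rho(w_n+b)^\alpha+o(1).$$
Let $n\to\infty$ and then $b\to0$.

For the second assertion, use (21) with $V=0$, $V'=V_n$ and $\Delta=b=w_n/2$. Its left side is $1$, and its last term tends to zero. ∎

## Appendix B: Proof of Proposition 1

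Apply Theorem 1 with $\delta=1$, so that $B=2\log^2(3+\Delta)\le C(1+\Delta)$. By (10), Lemma 1(a) and $e^{\rho D_1}\le m\le C\Phi(1)$, we get $U\le C\Phi(1+\Delta)$.

If $\Delta$ exceeds a suitable absolute constant, then $\Delta-B\ge(1+\Delta)/2$. The matching lower bound then follows from (11) and Lemma 1(a). Otherwise, it follows from (7) and (8), which give $U\ge m\ge(1+\Delta)^{-\rho}\Phi(1+\Delta)$.

By (8), $R\asymp U/m$. By (7), $m\asymp\Phi(1)$. This proves the formula for $R$.

For the explicit sum, let
$$p_j:=\mathbb P[\lfloor W/(1+\Delta)\rfloor=j],\qquad p_j':=\mathbb P[Y(\lceil\xi\rceil)=j].$$
When $\xi>1$, we have $0\le\log\lceil\xi\rceil-W\le\log2$. Hence $p_j\le p_j'+p_{j+1}'$ for $j\ge0$, and $p_j'\le p_{j-1}+p_j$ for $j\ge1$. Also, $\sum_{j<0}p_j\le p_0'\le p_0+2p_{-1}$, because $\xi$ has constant density on $(0,1]$. Therefore $\sum_jp_j^{1+\rho}\asymp\sum_j(p_j')^{1+\rho}$. Multiply by $e^{\rho H^\epsilon_\alpha(X)}$ and apply Lemma 1(a). ∎

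## Appendix C: Proofs of Theorems 2 and 3

We write $W_n,m_n,\Phi_n$ for the quantities associated with $X^n$, with strings ranked by probability. The standard normal density is $\varphi$.

### A. Counting Estimates

The following estimates are of a standard kind; see [20, Lemma 47] and [21]. Let $p$ be a non-uniform positive pmf on $\mathcal X$. Let $T_n$ be the negative log-probability of a string drawn from $p^n$, and let $\sigma_n^2$ be its variance. Denote by $\mathcal N^<(t)$ and $\mathcal N^\le(t)$ the numbers of strings whose negative log-probability is less than $t$ and at most $t$, respectively.

If the string of rank $\lceil y\rceil$ has probability $e^{-t}$, then
$$\mathcal N^<(t)<y\le\mathcal N^\le(t).\tag{22}$$
By the Berry–Esseen theorem, $T_n$ falls in any unit interval with probability at most $C/\sqrt n$. Summing a geometric series gives
$$e^{-t}\mathcal N^\le(t)=\mathbb E\big[e^{T_n-t}\mathbf 1\{T_n\le t\}\big]\le C/\sqrt n.\tag{23}$$

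In the non-lattice case, Stone's local limit theorem [22] states that, for each fixed $u>0$ and uniformly in $t$,
$$\sigma_n\mathbb P[t<T_n\le t+u]=u\,\varphi\big((t-\mathbb ET_n)/\sigma_n\big)+o(1).$$
Approximate $e^v\mathbf 1\{v\le0\}$ and $e^v\mathbf 1\{v<0\}$ from above and below by step functions on a bounded interval, and control the left tail by (23). Uniformly in $t$, and for both $\mathcal N=\mathcal N^<$ and $\mathcal N=\mathcal N^\le$, this gives
$$\sigma_ne^{-t}\mathcal N(t)=\varphi\big((t-\mathbb ET_n)/\sigma_n\big)+o(1).\tag{24}$$

We also record a consequence of Theorem 1. Suppose that $D_{0,n},\Delta_n\to\infty$, $\Delta_n=O(n)$, and $e^{\rho D_{1,n}}/m_n$ is exponentially small. Take $\delta=\Delta_n^{-1/2}$, so that $B_n=o(\Delta_n)$. Then (7), (8), (10) and (11) give
$$(1-o(1))\,\kappa_\rho\Phi_n(\Delta_n-B_n)\le U_n\le(1+o(1))\,\kappa_\rho\Phi_n(\Delta_n+B_n),\qquad R_n\sim\frac{U_n}{m_n}.\tag{25}$$

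### B. Proof of Theorem 2

Take $p=\tilde P$, so that $\sigma_n^2=n\tilde V$. The string of rank $\lceil\xi\rceil$ has law $\tilde P^n$, and we use it to realize $T_n$. Then $f_{W_n}(W_n)=e^{W_n-T_n}$. By (22) and (23),
$$\sup f_{W_n}\le C/\sqrt n,\qquad W_n\le T_n.$$
The density $f_{W_n}(s)$ vanishes for $s>n\log|\mathcal X|$ and is proportional to $e^s$ for $s<0$. Therefore
$$\mathbb P[W_n\le T_n-v]=\int f_{W_n}\mathbf 1\{f_{W_n}\le e^{-v}\}\le e^{-v}(1+n\log|\mathcal X|).$$
Taking $v=2\log n$ and applying the central limit theorem, we obtain
$$(W_n-\mathbb ET_n)/\sigma_n\to\mathsf N\quad\text{in distribution}.\tag{26}$$

(a) Let $d\ge1$. Every interval of length $d$ has $W_n$-probability at most $Cd/\sqrt n$. By (26), at most $C(1+\sqrt n/d)$ of the intervals $[jd,(j+1)d)$ suffice to carry probability $1/2$. Lemma 1(a) and Hölder's inequality give
$$\Theta_{W_n}(d)\asymp\min\{1,d/\sqrt n\}^\rho.$$
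By (7), $m_n\asymp n^{-\rho/2}e^{n\rho H_\alpha(X)}$, so $e^{\rho D_{1,n}}/m_n$ is exponentially small. Proposition 1 now proves (a).

(b) The formula for $U_n$ follows from (25), (26) and Lemma 1(b). In the non-lattice case, (22) and (24) give
$$\sigma_nf_{W_n}(W_n)=\varphi\big((T_n-\mathbb ET_n)/\sigma_n\big)+o(1)$$
with a uniform error. By (2),
$$m_ne^{-n\rho H_\alpha(X)}=\mathbb E[f_{W_n}(W_n)^\rho]\sim\sigma_n^{-\rho}\int\varphi^{1+\rho}=\frac{(2\pi n\tilde V)^{-\rho/2}}{\sqrt{1+\rho}}.\tag{27}$$
Together with (25), this gives the formula for $R_n$.

(c) The upper bound follows from (25) and (7). For the lower bound, let $d=\Delta_n-B_n$, and let $\mathsf D$ be uniform on $[0,d]$ and independent of $W_n$. Let $\bar f_n$ be the density of $(W_n-\mathsf D-\mathbb ET_n)/\sigma_n$. Using the uniform density in (3) gives
$$\Theta_{W_n}(d)\ge(d/\sigma_n)^\rho\int\bar f_n^{1+\rho}.$$
Since $d=o(\sigma_n)$, (26) implies $\int\bar f_n\varphi^\rho\to\int\varphi^{1+\rho}$. By Hölder's inequality, $\liminf\int\bar f_n^{1+\rho}\ge\int\varphi^{1+\rho}$. Comparing with (27) yields $\Phi_n(d)\ge(1-o(1))d^\rho m_n$, and (25) completes the proof. ∎

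### C. Proof of Theorem 3

Take $p=P_X$, and let $e^{-t_n}$ be the probability of the string of rank $i^*$. Then
$$\mathbb P[T_n<t_n]<1-\epsilon\le\mathbb P[T_n\le t_n].$$
Hence $(t_n-nH(X))/\sigma_n$ converges to the $(1-\epsilon)$-quantile $z$ of $\mathsf N$. Put $y_n:=\varphi(z)e^{t_n}/\sigma_n$.

By the Berry–Esseen theorem, there is a constant $k$ with $\mathbb P[t_n-k\le T_n<t_n]\ge n^{-1/2}$ for all large $n$. Consequently,
$$\int q^\alpha\ge\mathbb E\big[e^{(1-\alpha)T_n}\mathbf 1\{T_n<t_n\}\big]\ge n^{-1/2}e^{(1-\alpha)(t_n-k)}.\tag{28}$$

The density of $W_n-\log y_n$ is $u_n/\int u_n$, where
$$u_n(s):=e^s\big(e^{t_n}q(y_ne^s)\big)^\alpha$$
and $q$ is taken to be zero beyond $i^*$. By (22) and (23), $yq(y)\le C/\sqrt n$ and $i^*\le Cy_n$. These bounds and (28) give
$$u_n(s)\le Ce^{(1-\alpha)s}\mathbf 1\{s\le C\},\qquad\int u_n=\frac{e^{\alpha t_n}}{y_n}\int q^\alpha\ge\frac1C.\tag{29}$$

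Thus $W_n-\log y_n$ is tight, and Lemma 1(a) gives $\Theta_{W_n}(1)\ge1/C$. By (7) and (28),
$$m_n\asymp e^{\rho H^\epsilon_\alpha(X^n)}\ge e^{n\rho H(X)-o(n)}.$$
So $e^{\rho D_{1,n}}/m_n$ is exponentially small, and Proposition 1 gives $R_n=O(1)$. When $D_{0,n},\Delta_n\to\infty$, the formula for $U_n$ follows from (25) and the second part of Lemma 1(b).

Finally, suppose that the source is non-lattice. For each fixed $s$, (24) gives
$$\mathcal N^<(t_n+s)\sim\mathcal N^\le(t_n+s)\sim y_ne^s.$$
By (22), $i^*\sim y_n$ and $q(y_ne^s)\sim e^{-t_n-s}$ for $s<0$. Hence $u_n(s)\to e^{(1-\alpha)s}\mathbf 1\{s<0\}$ for $s\ne0$. By (29) and dominated convergence,
$$\int f_{W_n}^{1+\rho}\to(1-\alpha)^{1+\rho}\int_{-\infty}^0e^{\rho s}ds=\frac{\rho^\rho}{(1+\rho)^{1+\rho}}.$$
Combining this with (2) and (25) proves (20). ∎
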